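# A short convergence proof for nonlinear minimax approximation with bounded step factors

Claude

*Autonomous unpublished manuscript*

A short proof is given of the convergence theorem for the Osborne–Watson algorithm, for continuously differentiable functions and iterates confined to a compact set on which the Haar condition holds. The iterates converge if and only if the step factors are bounded. This bound is used tacitly in the original proof, and an example shows that it cannot be omitted.

## 1. Introduction

The discrete nonlinear minimax problem is to find a vector $a\in\mathbb R^p$ which minimises

$$h(a)=\|r(a)\|,\qquad r(a)=f-F(a), \tag{1.1}$$

where $f$ and $F(a)$ have $n>p$ real components. Vector norms are maximum norms, and matrix norms are the subordinate ones. We write $M(a)$ for the $n\times p$ matrix $\nabla F(a)$.

Osborne and Watson (1969) treat (1.1) by repeatedly solving the linearised problem for a correction $d^j$, and scaling this correction by a step factor $\gamma^j$ found by a line search. They give two theorems for an iteration confined to a bounded region. The first says that the decrease predicted by the linear problem tends to zero. The second, their main result, says that the iterates converge if $M$ satisfies the Haar condition.

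We suppose throughout that the iterates lie in a compact set $R$, and make two assumptions.

**A1.** $F$ is continuously differentiable on an open set containing $R$.

**A2.** $M(a)$ has rank $p$ for every $a\in R$.

These follow from the original assumptions, with $R$ the closure of the region. In particular, Osborne and Watson use a uniform second-order remainder, which makes $M$ a locally uniform limit of continuous difference quotients. Their further assumption that $r(a)=0$ has no solution is not needed.

One qualification is necessary. The original proof ends by passing from a summable bound on $\|d^j\|$ to convergence of the iterates. The actual steps are $\gamma^jd^j$, so this inference uses a bound on $\gamma^j$ which is not stated. If the line search is global over the whole line or half-line, the theorem as printed is false (Section 3). We prove it for bounded $\gamma^j$, and show that the $\gamma^j$ are bounded whenever the iterates converge. The proof therefore covers every case in which the printed assertion is true.

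The original argument uses the dual multipliers of an optimal reference, a case analysis of the signs of the residuals, and the eventual agreement of these signs with those of the multipliers. Later work offers a route in three stages:

(i) show that limit points are stationary (see Burke (1985), Burke and Engle (2018));

(ii) obtain strong uniqueness at a limit point from the characterisation of best approximations (Newman and Shapiro (1963), Cheney (1966));

(iii) apply a local convergence theorem (Cromme (1978), Jittorntrum and Osborne (1980); see also Burke and Ferris (1995)).

The proof below needs only two inequalities, both valid at every iteration. It uses no multipliers, characterisation theorem, limit points or local convergence theory.

The first inequality is the standard convexity estimate behind stage (i). The second is a uniform form of strong uniqueness. Bounds of this kind are known (see Bartelt (1975) and the survey by Kroó and Pinkus (2010)). The midpoint and interpolation devices by which we prove it come from the classical proof of the uniqueness theorem of Haar (1917). Bridges (1980) and Kohlenbach (1993) have made classical uniqueness arguments quantitative for approximation on an interval. The simplification here is to obtain the inequality by solving one $p\times p$ linear system, and to apply it at each iterate rather than at the solution.

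Section 2 contains the proof, which is complete with Theorem 2.2, followed by the converse. Section 3 gives the example.

## 2. The nonlinear problem

Fix an interval $\Gamma$ containing $[0,1]$; it may be the whole line. Given $a^j$, write $r^j=r(a^j)$, $M^j=M(a^j)$ and $h^j=h(a^j)$. One iteration consists of the following steps.

(1) Choose $d^j$ to minimise $\|r^j-M^jd\|$, and call the minimum $\hat h^j$.

(2) Choose $\gamma^j$ to minimise $h(a^j+\gamma d^j)$ over those $\gamma\in\Gamma$ for which it is defined. (The minimum is assumed to be attained. If $d^j=0$, take $\gamma^j=0$.)

(3) Put $a^{j+1}=a^j+\gamma^jd^j$.

The choices $d=0$ and $\gamma=0$ show that $\hat h^j\le h^j$ and $h^{j+1}\le h^j$. Thus $h^j$ decreases to a limit $h^*\ge0$. Also

$$\|M^jd^j\|\le h^j+\hat h^j\le 2h^0 .$$

By A1, A2 and compactness, $\|M(a)x\|$ has a positive lower bound for $a\in R$, $\|x\|=1$. Hence $\|d^j\|\le D$ for some constant $D$.

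**Lemma 2.1** For each $\varepsilon>0$ there is a constant $T$ such that, for all $j$,

$$h^j-\hat h^j\le T(h^j-h^{j+1})+\varepsilon\|d^j\|. \tag{2.1}$$

*Proof* The $d^j$ are bounded and $M$ is uniformly continuous near $R$. So there is a $t\in(0,1]$ such that $\|M(a^j+\gamma d^j)-M^j\|\le\varepsilon$ for $0\le\gamma\le t$ and all $j$. Then $r(a^j+td^j)$ lies within $\varepsilon t\|d^j\|$ of

$$r^j-tM^jd^j=(1-t)r^j+t(r^j-M^jd^j).$$

Therefore

$$h^{j+1}\le h(a^j+td^j)\le(1-t)h^j+t\hat h^j+\varepsilon t\|d^j\|,$$

which is (2.1) with $T=1/t$. ∎

**Definition** The *Haar condition* holds on $R$ if, at each $a\in R$, any $p$ rows of $M(a)$ are linearly independent.

In this case compactness gives constants $K$ and $L$ such that, on $R$, every $p\times p$ submatrix of $M$ has an inverse of norm at most $K$, and $\|M\|\le L$. We put

$$C=2K(1+KL).$$

**Lemma 2.2** Let the Haar condition hold on $R$, and let $M=M(a)$ with $a\in R$. If vectors $r$ and $d$ satisfy $\|r\|\le H$ and $\|r-Md\|\le H$, then

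$$\min_x\|r-Mx\|\le H-\|d\|/C. \tag{2.2}$$

*Proof* Put $\eta=\|d\|/C$. Since $\|d\|\le K\|Md\|\le2KH$, we have $\eta\le H$.

Let $m=r-\tfrac12Md$. Both vectors $m\pm\tfrac12Md$ have norm at most $H$, so

$$|m_i|\le H-\tfrac12|(Md)_i|,\qquad i=1,2,\ldots,n.$$

Let $I$ index $p$ components of $Md$ of smallest modulus. One of these has modulus at least $\|d\|/K$, and hence so has every component outside $I$. Thus

$$|m_i|\le H-\frac{\|d\|}{2K}=H-\eta-KL\eta,\qquad i\notin I. \tag{2.3}$$

For $i\in I$ we have $|m_i|\le H$, so we can choose $e_i$ with $|e_i|\le\eta$ and $|m_i-e_i|\le H-\eta$. Solve the $p$ equations

$$(Mv)_i=e_i,\qquad i\in I.$$

Then $\|Mv\|\le KL\eta$. Every component of $m-Mv$ now has modulus at most $H-\eta$: on $I$ by construction, and elsewhere by (2.3). Taking $x=\tfrac12d+v$ gives (2.2). ∎

**Theorem 2.1** If the iterates lie in the compact set $R$, and A1 and A2 hold, then $h^j-\hat h^j\to0$.

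*Proof* Since $h^j-h^{j+1}\to0$, (2.1) gives $\limsup(h^j-\hat h^j)\le\varepsilon D$ for every $\varepsilon>0$. ∎

**Corollary** Every limit point $a^*$ of the iterates is stationary, in the sense that

$$\min_x\|r(a^*)-M(a^*)x\|=h(a^*)=h^*.$$

*Proof* By continuity $h(a^*)=h^*$, and this value is attained at $x=0$. For any other fixed $x$, pass to the limit along a subsequence in $\hat h^j\le\|r^j-M^jx\|$. ∎

**Theorem 2.2** Let the iterates lie in the compact set $R$, and let A1 and the Haar condition hold there. Then $\sum_j\|d^j\|<\infty$. Consequently the sequence $a^j$ converges whenever the $\gamma^j$ are bounded, and in particular whenever $\Gamma$ is bounded.

*Proof* Apply Lemma 2.2 with $H=h^j$, and then Lemma 2.1 with $\varepsilon=1/(2C)$:

$$\|d^j\|\le C(h^j-\hat h^j)\le CT(h^j-h^{j+1})+\tfrac12\|d^j\|.$$

Hence $\|d^j\|\le2CT(h^j-h^{j+1})$, and summation gives $\sum_j\|d^j\|\le2CTh^0$. If the $\gamma^j$ are bounded, the series $\sum_j(a^{j+1}-a^j)=\sum_j\gamma^jd^j$ converges absolutely. ∎

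This completes the convergence proof. The remainder of the paper examines the condition on $\gamma^j$.

**Theorem 2.3** Let the iterates lie in the compact set $R$, and let A1 and the Haar condition hold there. Then, for any $\Gamma$:

(i) the sequence $a^j$ converges only if the $\gamma^j$ are bounded;

(ii) every limit point is a strict local minimum of $h$ with value $h^*$. In particular, $a^j$ converges if no two strict local minima in $R$ have the same value.

*Proof* By A1 there is a $\rho>0$ such that

$$\|r(a+s)-r(a)+M(a)s\|\le\frac{\|s\|}{2C},\qquad a\in R,\quad\|s\|\le\rho.$$

For such $a$ and $s$, apply Lemma 2.2 with $r=r(a)$, $d=s$ and $H=\max\{h(a),h(a+s)\}+\|s\|/(2C)$. This gives

$$\frac{\|s\|}{2C}\le\max\{h(a),h(a+s)\}-\min_x\|r(a)-M(a)x\|. \tag{2.4}$$

(i) If $a^j$ converges, then for large $j$ we may take $a=a^j$ and $s=\gamma^jd^j$. The right side of (2.4) becomes

$$h^j-\hat h^j\le\|M^jd^j\|\le L\|d^j\|,$$

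so that $|\gamma^j|\le2CL$.

(ii) Take $a=a^*$, a limit point. By the Corollary, the minimum in (2.4) equals $h(a^*)=h^*$. Hence $h(a^*+s)>h(a^*)$ for $0<\|s\|\le\rho$. The last assertion follows because a bounded sequence with only one limit point converges. ∎

## 3. Application of the algorithm with unrestricted step factors

We construct an infinitely differentiable problem with $p=2$ and $n=3$ which meets all the assumptions of Osborne and Watson, and satisfies the Haar condition in the whole plane. With $\Gamma=\mathbb R$ or $\Gamma=[0,\infty)$, its iterates are uniquely determined and bounded, but travel round a square indefinitely.

In this section the parameter plane is identified with $\mathbb C$, and $i=\sqrt{-1}$. For a smooth map $G=u+iv$ of the plane into itself, take $f=0$ and define $F$ by

$$r=(1+u+4v,\;\;1+u-4v,\;\;1-u). \tag{3.1}$$

Since $r_1+r_2+2r_3=4$, we have $h\ge1$, with equality exactly where $G=0$. In particular $r=0$ has no solution.

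Suppose that the real Jacobian $G'$ is nonsingular. The Haar condition then holds, because the vectors $(1,4)$, $(1,-4)$, $(-1,0)$ are pairwise independent. The linearised residual also has the form (3.1), with $G+G'd$ in place of $G$. Step (1) therefore has the unique solution

$$d=-(G')^{-1}G. \tag{3.2}$$

Define $\phi(x)=0$ for $x\le0$, and

$$\phi(x)=2^{-\psi(1/x)}\quad(x>0),\qquad\psi(t)=t-\frac{\sin2\pi t}{2\pi}.$$

This function is smooth, and all its derivatives vanish at $0$. For each positive integer $N$,

$$\phi(1/N)=2^{-N},\qquad\phi'(1/N)=0. \tag{3.3}$$

Near the corner $c_k=i^k(1+i)$ of the square, use the local coordinate $w=x+iy$ given by $z=i^k(1+i+w)$. For a small $\sigma>0$ we require that

(a) $G'$ is nonsingular everywhere;

(b) $u=x$ and $v=y-\phi(x)$ in each of the four discs $|w|<\sigma$;

(c) $|G|$ is bounded away from zero outside these discs.

To construct $G$, take a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(t)=1$ for $|t|\le\frac14$ and $\chi(t)=0$ for $|t|\ge\frac12$. For $z=\xi+i\zeta$, put

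$$\Phi(z)=(1-\chi(\zeta))\xi+\chi(\zeta)e^{\xi}+i\zeta,\qquad G_0=\frac{\Phi^4+4}{4(1+i)^3}.$$

The map $\Phi$ never vanishes, and its Jacobian determinant $1-\chi+\chi e^\xi$ is positive. So $G_0$ satisfies (a).

Next, $\Phi^4+4=\prod_{k=0}^3(\Phi-c_k)$. In the strip $|\zeta|\le\frac12$ each factor has modulus at least $\frac12$, while outside the strip $\Phi(z)=z$. Thus $|G_0|$ is bounded away from zero outside any neighbourhood of the corners, and $G_0=w+O(|w|^2)$ near each corner.

Near each corner let $E=w-i\phi(x)-G_0$, so that $E=O(|w|^2)$ and $E'=O(|w|)$. Set

$$G=G_0+\chi\!\left(\frac{|w|}{4\sigma}\right)E$$

in the discs $|w|\le2\sigma$, and $G=G_0$ elsewhere. In these discs $G=w+O(|w|^2)$, and its Jacobian with respect to $(x,y)$ differs from the identity by $O(\sigma)$, with constants independent of $\sigma$. So (a), (b) and (c) hold for small $\sigma$. We also take $\sigma$ so small that $\phi(x)<x/2$ for $0<x\le\sigma$.

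By (3.1), the inequality $h\le1+\varepsilon$ implies $u+4|v|\le\varepsilon$ and $-u\le\varepsilon$, and hence $|u|\le\varepsilon$ and $|v|\le\varepsilon/2$. For all sufficiently small $\varepsilon>0$, it follows from (c) and (b) that every point with $h\le1+\varepsilon$ lies in one of the four discs $|w|<\sigma$, and there satisfies

$$|y|<\varepsilon,\qquad x+4|y-\phi(x)|\le\varepsilon. \tag{3.4}$$

Take $\varepsilon_0=1/N$ with $N$ a large integer, and put $\varepsilon_{j+1}=\phi(\varepsilon_j)$. These numbers decrease to zero, and by (3.3) each is the reciprocal of an integer. We claim that

$$a^j=i^j(1+i+\varepsilon_j+i\varepsilon_{j+1}) \tag{3.5}$$

is the sequence generated by the algorithm from $a^0$.

At the point (3.5) we have $(u,v)=(\varepsilon_j,0)$, and by (3.3) the Jacobian with respect to $(x,y)$ is the identity. So (3.2) gives $d^j=-i^j\varepsilon_j$. The search line has equation $y=\varepsilon_{j+1}$ in the coordinates at $c_j$, and $x=\varepsilon_{j+1}$ in the coordinates at $c_{j+1}$. It misses the other two discs.

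Now use (3.4) with $\varepsilon=\varepsilon_{j+1}$ to locate the points of this line at which $h\le1+\varepsilon_{j+1}$. The first inequality excludes the disc at $c_j$. In the disc at $c_{j+1}$, the second leaves only the point with $y=\phi(\varepsilon_{j+1})=\varepsilon_{j+2}$. This point is $a^{j+1}$, and $h(a^{j+1})=1+\varepsilon_{j+1}$. It is therefore the unique minimiser on the whole line, and is reached with

$$\gamma^j=\frac{2+\varepsilon_j+\varepsilon_{j+2}}{\varepsilon_j}>0 .$$

This proves the claim. All four corners are limit points of (3.5), so the iterates do not converge.

## 4. Conclusion

For continuously differentiable $F$, and iterates in a compact set on which the Haar condition holds, each correction is bounded by a fixed multiple of the decrease in the maximum residual. With bounded step factors, convergence follows by summation.

A search over a fixed finite interval containing $[0,1]$ guarantees this bound. Under the same assumptions an unrestricted search can fail only by moving between distinct strict local minima of equal value, and Section 3 shows that this does occur. Second-order convergence, which is treated by the local theories cited in Section 1, has not been considered here.

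## References

BARTELT, M. (1975). On Lipschitz conditions, strong unicity and a theorem of A. K. Cline, *J. Approx. Theory*, Vol. 14, pp. 245–250.

BRIDGES, D. S. (1980). A constructive development of Chebyshev approximation theory, *J. Approx. Theory*, Vol. 30, pp. 99–120.

BURKE, J. V. (1985). Descent methods for composite nondifferentiable optimization problems, *Math. Programming*, Vol. 33, pp. 260–279.

BURKE, J. V., and ENGLE, A. (2018). Line search and trust-region methods for convex-composite optimization, arXiv:1806.05218.

BURKE, J. V., and FERRIS, M. C. (1995). A Gauss–Newton method for convex composite optimization, *Math. Programming*, Vol. 71, pp. 179–194.

CHENEY, E. W. (1966). *Introduction to Approximation Theory*, McGraw-Hill.

CROMME, L. (1978). Strong uniqueness: a far-reaching criterion for the convergence analysis of iterative procedures, *Numer. Math.*, Vol. 29, pp. 179–193.

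HAAR, A. (1917). Die Minkowskische Geometrie und die Annäherung an stetige Funktionen, *Math. Ann.*, Vol. 78, pp. 294–311.

JITTORNTRUM, K., and OSBORNE, M. R. (1980). Strong uniqueness and second order convergence in nonlinear discrete approximation, *Numer. Math.*, Vol. 34, pp. 439–455.

KOHLENBACH, U. (1993). New effective moduli of uniqueness and uniform a-priori estimates for constants of strong unicity by logical analysis of known proofs in best approximation theory, *Numer. Funct. Anal. Optim.*, Vol. 14, pp. 581–606.

KROÓ, A., and PINKUS, A. (2010). Strong uniqueness, *Surveys in Approximation Theory*, Vol. 5, pp. 1–91.

NEWMAN, D. J., and SHAPIRO, H. S. (1963). Some theorems on Čebyšev approximation, *Duke Math. J.*, Vol. 30, pp. 673–681.

OSBORNE, M. R., and WATSON, G. A. (1969). An algorithm for minimax approximation in the nonlinear case, *Computer Journal*, Vol. 12, pp. 63–68.
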